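\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\1}{\mathbf{1}}

\title{Dynkin's formula and polynomial convergence rates
for single--server systems with bounded intensities,
from the law of the next jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a single--server queue whose arrival and service intensities are
bounded Borel functions of the number of customers and of the elapsed service
time $x$. Dynkin's formula for $C^1_b$ functions and the strong Markov property
are both derived from one fact: the formula for the law of the next jump remains
valid at stopping times. The proof needs no approximation of the intensities, no
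Feller property, no stochastic integrals and no structure theorem for stopping
times. As an application, convergence to stationarity in total variation at the
rate $t^{-(k+1)}$, $k\ge0$, is proved without coupling, provided that in a
non-empty system the arrival intensity is at most $\Lambda$ and the service
intensity is at least $C_0/(1+x)$, with $C_0>(k+2)(1+\Lambda)$.
\end{abstract}

\section{Introduction}

A queue of the type $M/G/1$ is described by a Markov process $X_t$ once the
elapsed service time is recorded along with the number of customers, see
\cite{GK}. This remains so when the intensities of arrivals and of service
depend on both quantities. The study of such a system by Lyapunov functions
rests on {\em Dynkin's formula} \cite{Dynkin},
\begin{equation}\label{dynkin1}
E_Xf(X_t)-f(X)=E_X\int_0^t \cG f(X_s)\,ds,
\end{equation}
and on its time--dependent version
\begin{equation}\label{dynkin2}
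E_X\varphi(t,X_t)-\varphi(0,X)
=E_X\int_0^t\Bigl(\frac{\partial}{\partial s}+\cG\Bigr)\varphi(s,X_s)\,ds,
\end{equation}
where $X$ is the initial state and $\cG$ is the extended generator.
Veretennikov and Zverkina \cite[Theorem 1]{VZ} proved both formulae for $C^1_b$
functions, together with the strong Markov property, assuming only that the
intensities are bounded and Borel measurable. The purpose of this paper is to
give a simpler proof of that theorem.

The proof in \cite{VZ}, which is also relied on in \cite{Ve16}, estimates the
probabilities of one and of several jumps in a short interval, freezes the state
on a grid, and removes the errors by an $L_1$--approximation along shifted grids
and subsequences. The strong Markov property is obtained separately, through the
Feller property. A second route is the general theory of piecewise deterministic
Markov processes \cite{Davis84}, \cite[\S\S 25--26]{Davis93},
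\cite[Ch.~7]{Jacobsen}. There the generator is identified by integration with
respect to the compensated jump measure. The strong Markov property is derived
in \cite{Davis93} from a representation theorem for the stopping times of a jump
process. A third route is to thin a Poisson process. One then has to identify
the new process with the original one, cf.\ \cite{DGM}, and still to compute the
generator, as is done in \cite{BLMZ} for continuous intensities.

Here one lemma serves both halves of the theorem. The model prescribes the law
of the next jump as seen from a nonrandom moment. This law involves the
intensities only through their integrals, so it changes continuously as the
process moves between jumps, however irregular the intensities are. Hence it
extends to stopping times by bounded convergence (Lemma~\ref{lem1}). Applied at
the successive jumps after a stopping time, this {\em is} the strong Markov
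property. Applied at the successive jumps after zero, it gives Dynkin's formula
by Fubini's theorem, with no error terms.

The individual devices are classical. Dyadic approximation of stopping times is
the usual tool for Feller processes \cite{Dynkin}; we apply it to one jump
instead of the semigroup. Lemma~\ref{lem2} is the compensation formula for point
processes, and conditioning on successive jumps is the standard way to find a
compensator, see \cite{Bremaud}. The closest argument for the strong Markov
property known to us is that of Liu, Jiao and Liu \cite[Theorem 2.3]{LJL}. They
also reduce it to the law of the next jump, in a more general model, but obtain
this law from the representation of stopping times and a distinction of three
cases. Our contribution is a complete argument for the present model in which
none of the machinery listed above is needed.

The same two lemmas lead to a short proof of the polynomial convergence rate
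\cite[Theorem 2]{VZ}, under a weaker condition on the constant in the lower
bound for the service intensity. For that result \cite{VZ} refers to the
calculations in \cite{Ve13}, from which we take the idea of using powers of
$n+x$ as Lyapunov functions. Rates are usually deduced from moments of
regeneration times by coupling \cite{Lindvall,Thor}. We use instead one
recursive inequality, an analytic counterpart of coupling by repeated trials,
which also produces the stationary measure.

Section 2 describes the model and states the results. Section 3 contains the two
lemmas, and Section 4 deduces Theorem~\ref{thm1} from them. Sections 5 and 6
treat unbounded functions and the convergence rate; they are not needed for
Theorem~\ref{thm1}.

\section{The setting and main results}

\subsection{Dynkin's formulae and the extended generator}

The state space is
\[
\cX=\{O\}\cup\{(n,x):\ n=1,2,\dots,\ x\ge0\},\qquad O:=(0,0),
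\]
where $n$ is the number of customers and $x$ is the elapsed service time. For
$X=(n,x)$ put
\[
X^+:=(n+1,x),\qquad X^-:=((n-1)\vee0,\,0),\qquad
X+s:=(n,\,x+s\1(n>0)).
\]
Trajectories are right continuous and have finitely many jumps on bounded
intervals. Between jumps the state moves as $s\mapsto X+s$. A jump goes either
up, from $X$ to $X^+$, or down, from $X$ to $X^-$. The corresponding intensities
$\lambda_+:=\lambda$ and $\lambda_-:=h$ are non-negative Borel functions on
$\cX$ with $h(O)=0$ and $\lambda+h\le K$ for a constant $K>0$. A finite waiting
room corresponds to $\lambda(n,\cdot)=0$ for large $n$.

Let $\cF_t=\cF^X_t:=\sigma(X_s,\,s\le t)$. Denote by $\tau_1,\tau_2,\dots$ the
successive moments of jumps, with $\tau_0:=0$ and $\tau_j:=\infty$ if there are
fewer than $j$ jumps. For a finite moment $T$, let $\zeta(T)\in(0,\infty]$ be
the waiting time until the first jump strictly after $T$, and let
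$\sigma(T)\in\{+,-\}$ be the direction of this jump if it occurs. Put
\[
S(X,s):=\exp\Bigl(-\int_0^s(\lambda+h)(X+v)\,dv\Bigr),\qquad
Q_\pm(X,u):=\int_0^u\lambda_\pm(X+s)S(X,s)\,ds .
\]
The model is defined by the requirement that for all nonrandom $t,u\ge0$
\begin{equation}\label{def}
P\bigl(\zeta(t)\le u,\ \sigma(t)=\pm\mid\cF_t\bigr)=Q_\pm(X_t,u).
\end{equation}
This is the law of the earlier of two independent candidate jumps with hazard
rates $\lambda$ and $h$, as prescribed in \cite{VZ}. Note that
$Q_++Q_-=1-S$, so that $S$ is the probability of no jump. Also,
$S(X,a+s)=S(X,a)S(X+a,s)$, whence
\begin{equation}\label{shift}
Q_\pm(X+a,u)=\frac{Q_\pm(X,a+u)-Q_\pm(X,a)}{S(X,a)} .
\end{equation}

For completeness we recall why such a process exists. Start at $X$ and build the
trajectory jump by jump: given the earlier draws, and as long as
$\tau_j<\infty$, draw the pair $(\zeta(\tau_j),\sigma(\tau_j))$ from the law
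$Q_\pm(X_{\tau_j},\cdot)$. Call the resulting distribution $P_X$; it is Borel in
$X$. Since $S(\cdot,s)\ge e^{-Ks}$, each waiting time dominates an exponential
one with parameter $K$, conditionally on the earlier draws. Therefore
\begin{equation}\label{jumps}
P_X(\tau_j\le t)\le e^tE_Xe^{-\tau_j}\le e^t\Bigl(\frac K{K+1}\Bigr)^j,
\end{equation}
and the jumps do not accumulate. On $\{\tau_j\le t<\tau_{j+1}\}$ the past up to
$t$ consists of the first $j$ draws and of the fact that the next waiting time
exceeds $a=t-\tau_j$. So (\ref{shift}), with $X_{\tau_j}$ in place of $X$, gives
(\ref{def}).

The extended generator is
\[
\cG f(X):=\frac{\partial f}{\partial x}(X)
+\lambda(X)\bigl(f(X^+)-f(X)\bigr)+h(X)\bigl(f(X^-)-f(X)\bigr).
\]
The derivative in $x$ is understood as zero at $O$, where the state does not
move. The class $C^1$ consists of functions continuously differentiable in $x$,
or in $(t,x)$, for each $n$. In $C^1_b$ the function and its first derivatives
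are also bounded.

\begin{thm}\label{thm1}
Let $\lambda$ and $h$ be bounded and Borel measurable. Then (\ref{dynkin1}) and
(\ref{dynkin2}) hold for all $X\in\cX$, $t>0$, $f\in C^1_b(\cX)$ and
$\varphi\in C^1_b([0,\infty)\times\cX)$. The process is strong Markov with
respect to $(\cF_t)$: for every stopping time $T$, on $\{T<\infty\}$ the
conditional law of $(X_{T+t},\,t\ge0)$ given $\cF_T$ is $P_{X_T}$.
\end{thm}

The next statement covers, in particular, the functions $(1+n+x)^m$ and
$(1+t)^k(1+n+x)^m$ of \cite[Corollary 1]{VZ}.

\begin{cor}\label{cor1}
Under the assumptions of Theorem~\ref{thm1}, let $\varphi\in C^1$ and its first
derivatives grow at most polynomially in $t+n+x$. Then under every $P_X$ the
following process is a martingale:
\[
M_t:=\varphi(t,X_t)-\varphi(0,X_0)
-\int_0^t\Bigl(\frac{\partial}{\partial s}+\cG\Bigr)\varphi(s,X_s)\,ds .
\]
\end{cor}

\subsection{Stability and convergence rate}

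Let $\mu^{n,x}_t$ be the law of $X_t$ for the initial state $(n,x)$. For a
signed measure $\nu$ write $\|\nu\|_{TV}:=\sup_{|f|\le1}|\nu(f)|$. Put
$\Lambda:=\sup_{n>0,\,x\ge0}\lambda(n,x)$ and assume that
\begin{equation}\label{hlow}
h(n,x)\ge\frac{C_0}{1+x},\qquad n>0,\ x\ge0 .
\end{equation}

\begin{thm}\label{thm2}
Let $\lambda$ and $h$ be bounded and Borel measurable, let (\ref{hlow}) hold,
and let $k\ge0$ satisfy
\begin{equation}\label{cond}
C_0>(k+2)(1+\Lambda).
\end{equation}
Then the process has exactly one stationary distribution $\mu$, and there is a
constant $C$ such that for all $(n,x)\in\cX$ and $t\ge0$
\begin{equation}\label{est}
\|\mu^{n,x}_t-\mu\|_{TV}\le C\,\frac{(1+n+x)^{k+1}}{(1+t)^{k+1}} .
\end{equation}
\end{thm}

\begin{rem}
Theorem 2 of \cite{VZ} assumes $k>1$ and $C_0>2^{k+1}(1+\Lambda2^k)$, and has
some power $m>k$ in the numerator of (\ref{est}). Since $2^{k+1}\ge k+2$, its
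assumptions imply (\ref{cond}). So it follows from Theorem~\ref{thm2}, with
$m=k+1$.
\end{rem}

\section{Auxiliary results}

In this section $(X_t)$ is any process with the trajectories described above
which satisfies (\ref{def}). The first lemma replaces the nonrandom moment in
(\ref{def}) by a stopping time.

\begin{lem}\label{lem1}
For every stopping time $T$ and every $u\ge0$, on $\{T<\infty\}$,
\[
P\bigl(\zeta(T)\le u,\ \sigma(T)=\pm\mid\cF_T\bigr)=Q_\pm(X_T,u).
\]
\end{lem}

\noindent{\bf Proof.}
Let $A\in\cF_T$, $A\subset\{T<\infty\}$, and
$T_i:=2^{-i}(\lfloor2^iT\rfloor+1)$. Since $A\cap\{T_i=t\}\in\cF_t$, summing
(\ref{def}) over the countably many values $t$ of $T_i$ gives
\[
P\bigl(A,\ \zeta(T_i)\le u,\ \sigma(T_i)=\pm\bigr)=E\,\1_A\,Q_\pm(X_{T_i},u).
\]
On $A$ we have $a_i:=T_i-T\downarrow0$. As soon as $a_i<\zeta(T)$, the moments
$T$ and $T_i$ are followed by the same jump, so that
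\[
X_{T_i}=X_T+a_i,\qquad \zeta(T_i)=\zeta(T)-a_i,\qquad \sigma(T_i)=\sigma(T).
\]
Hence the indicator of the event on the left converges to the same indicator
with $T$ in place of $T_i$. On the right, $Q_\pm(X_T+a_i,u)\to Q_\pm(X_T,u)$,
because (\ref{shift}) is continuous in $a$. Bounded convergence completes the
proof. \hfill$\square$

\medskip

The second lemma turns a sum over jumps into an integral over time. Let $J_+$
and $J_-$ be the sets of moments of the jumps up and down.

\begin{lem}\label{lem2}
For every Borel function $g\ge0$ on $[0,\infty)\times\cX$ and for either sign,
\begin{equation}\label{comp}
E\sum_{s\in J_\pm}g(s,X_{s-})=E\int_0^\infty g(s,X_s)\lambda_\pm(X_s)\,ds .
\end{equation}
The same holds for $g$ of variable sign if the right side is finite for $|g|$.
\end{lem}

\noindent{\bf Proof.}
Split the sum and the integral over the intervals $(\tau_j,\tau_{j+1}]$ with
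$\tau_j<\infty$. By Lemma~\ref{lem1} with $T=\tau_j$, given $\cF_{\tau_j}$ the
$j$th piece of the sum and the $j$th piece of the integral have the same
conditional expectation,
\[
\int_0^\infty g(\tau_j+s,\,X_{\tau_j}+s)\,
\lambda_\pm(X_{\tau_j}+s)\,S(X_{\tau_j},s)\,ds .
\]
For the sum, this is because $\lambda_\pm S$ is the density of the waiting time
for a next jump of the given sign. For the integral, it is Fubini's theorem,
because $S(X_{\tau_j},s)$ is the conditional probability that
$\tau_j+s<\tau_{j+1}$. Take expectations and add over $j$. For $g$ of variable
sign, treat its positive and negative parts separately. \hfill$\square$

\section{Proof of Theorem \ref{thm1}}

\noindent{\bf I. Dynkin's formulae.}
Fix $t$ and put
$g_\pm(s,Y):=\1(s\le t)\bigl(\varphi(s,Y^\pm)-\varphi(s,Y)\bigr)$. Along a
trajectory, $\varphi(s,X_s)$ is continuously differentiable between finitely
many jumps on $[0,t]$. Therefore
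\begin{align*}
\varphi(t,X_t)-\varphi(0,X)
={}&\int_0^t\Bigl(\frac{\partial}{\partial s}+\frac{\partial}{\partial x}\Bigr)
\varphi(s,X_s)\,ds\\
&+\sum_{s\in J_+}g_+(s,X_{s-})+\sum_{s\in J_-}g_-(s,X_{s-}).
\end{align*}
Take expectations. The functions $g_\pm$ are bounded and vanish for $s>t$, so
Lemma~\ref{lem2} replaces the two sums by the integrals of $\lambda g_+$ and
$hg_-$. The result is (\ref{dynkin2}). For $\varphi(s,\cdot)=f$ it is
(\ref{dynkin1}).

\medskip

\noindent{\bf II. The strong Markov property.}
Let $R_0:=T$, and let $R_j$ be the $j$th moment of jump after $T$. These are
stopping times, since $R_j\le t$ means that $T\le t$ and at least $j$ jumps fall
into $(T,t]$. The state $X_T$ and the pairs $\xi_j:=(\zeta(R_j),\sigma(R_j))$
determine the trajectory after $T$; in particular, $X_{R_j}$ is a function of
$X_T,\xi_0,\dots,\xi_{j-1}$. Now $\cF_T\subset\cF_{R_j}$, and
$\xi_0,\dots,\xi_{j-1}$ are $\cF_{R_j}$--measurable. So by Lemma~\ref{lem1} at
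$R_j$, given $\cF_T$ and $\xi_0,\dots,\xi_{j-1}$, the pair $\xi_j$ has the law
$Q_\pm(X_{R_j},\cdot)$ on $\{R_j<\infty\}$. This is exactly the rule by which
$P_{X_T}$ was built. Theorem~\ref{thm1} is proved. \hfill$\square$

\begin{rem}
With $T=0$, step II shows that (\ref{def}) and the initial state determine the
law of the process. So the theorem does not depend on the construction chosen.
\end{rem}

\section{Proof of Corollary \ref{cor1}}

Let $N_t$ be the number of jumps on $(0,t]$. By (\ref{jumps}) it has moments of
all orders. If $X_0=(n,x)$, then for $s\le t$ the sum of the two coordinates of
$X_s$ is at most $n+x+t+N_t$. Hence all terms in step I above are integrable,
and Lemma~\ref{lem2} still applies to $g_\pm$. Thus (\ref{dynkin2}) holds for
$\varphi$, and likewise for every shifted function $\varphi(s+\cdot,\cdot)$. By
the Markov property, $E_X(M_t-M_s\mid\cF_s)$ is the difference of the two sides
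of (\ref{dynkin2}) for this shifted function, the time $t-s$ and the initial
state $X_s$. So it is zero. \hfill$\square$

\section{Proof of Theorem \ref{thm2}}

Put $p:=k+2$, $r:=k+1$ and $\eta:=\inf\{t\ge0:X_t=O\}$. For an initial
distribution $\alpha$, write $P_\alpha$ for the law of the process and
$\mu^\alpha_t$ for the law of $X_t$. Let $\nu_t:=\mu^{0,0}_t$. The letter $C$
denotes constants which depend only on $k$, $C_0$, $\Lambda$ and $\lambda(O)$.

\medskip

\noindent{\bf A. The time to empty the system.}
By (\ref{cond}) there is $\varepsilon\in(0,1)$ with
\[
p(1+\varepsilon)+p\Lambda(1+\varepsilon)^{p-1}\le C_0 .
\]
Let $V(t,X):=\varepsilon^{-1}+\varepsilon t+n+x$, and let $n>0$. A jump up
raises $V$ to $V+1\le(1+\varepsilon)V$, so it raises $V^p$ by at most
$p(1+\varepsilon)^{p-1}V^{p-1}$. A jump down lowers $V$ by $1+x$, so it lowers
$V^p$ by at least $(1+x)V^{p-1}$. By (\ref{hlow}), outside $O$,
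\[
\Bigl(\frac{\partial}{\partial t}+\cG\Bigr)V^p
\le\bigl(p(1+\varepsilon)+p\Lambda(1+\varepsilon)^{p-1}-C_0\bigr)V^{p-1}\le0 .
\]
Apply Corollary~\ref{cor1} to $V^p$. By Doob's optional stopping theorem, a
right continuous martingale keeps its mean at a bounded stopping time. At
$t\wedge\eta$ this gives
$(\varepsilon^{-1}+\varepsilon t)^pP_X(\eta>t)\le V(0,X)^p$. Hence
\begin{equation}\label{tail}
P_X(\eta>t)\le C\Bigl(\frac{1+n+x}{1+t}\Bigr)^{p}.
\end{equation}
As a probability is at most one, (\ref{tail}) also holds with $r$ in place
of $p$.

\medskip

\noindent{\bf B. The system started empty.}
We claim that there is $c>0$ such that for all $s,u\ge0$
\begin{equation}\label{empty}
P_{\nu_s}(\eta>u)\le C(1+u)^{-r},\qquad \nu_s(\{O\})\ge c .
\end{equation}
The first quantity is the $P_O$--probability that the system is never empty
during $[s,s+u]$. In that case some jump from $O$ to $(1,0)$, at a moment
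$v\le s$, opens a busy period longer than $s+u-v$. Put
$q(w):=P_{(1,0)}(\eta>w)$. The strong Markov property at the moments $\tau_j$,
Lemma~\ref{lem2} and (\ref{tail}) give
\begin{align*}
P_{\nu_s}(\eta>u)
&\le E_O\sum_{v\in J_+}\1(v\le s,\ X_{v-}=O)\,q(s+u-v)\\
&\le\lambda(O)\int_u^\infty q(w)\,dw\le C(1+u)^{-r}.
\end{align*}
Fix $u_0$ for which this bound is at most $1/2$. With $P_O$--probability at
least $1/2$ the system is empty at some moment of $[(s-u_0)\vee0,\,s]$. By
Lemma~\ref{lem1}, after the first such moment it stays empty for the time $u_0$
with conditional probability $e^{-\lambda(O)u_0}$. So we may take
$c=e^{-\lambda(O)u_0}/2$.

\medskip

\noindent{\bf C. A recursive inequality.}
Let
\[
D(t):=\sup_{s\ge0}\|\nu_{t+s}-\nu_t\|_{TV}\le2 .
\]
This function does not increase, because a transition kernel does not increase
the total variation norm. For any $\alpha$, any Borel $f$ with $|f|\le1$ and
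$0\le u\le t$, the strong Markov property at $\eta$ gives
\begin{align*}
\mu^\alpha_t(f)-\nu_t(f)
={}&E_\alpha\1(\eta\le u)\bigl(\nu_{t-\eta}(f)-\nu_t(f)\bigr)\\
&+E_\alpha\1(\eta>u)\bigl(f(X_t)-\nu_t(f)\bigr).
\end{align*}
The first integrand vanishes if $\eta=0$, and is otherwise at most $D(t-u)$ in
absolute value. Therefore
\begin{equation}\label{key}
\|\mu^\alpha_t-\nu_t\|_{TV}\le P_\alpha(\eta>0)\,D(t-u)+2P_\alpha(\eta>u).
\end{equation}
Choose $\delta\in(0,1)$ with $\rho:=(1-c)(1-\delta)^{-r}<1$. In (\ref{key}) take
$u=\delta t$ and $\alpha=\nu_s$, so that $\mu^\alpha_t=\nu_{t+s}$. Using
(\ref{empty}) and taking the supremum over $s$, we get
\[
D(t)\le(1-c)\,D((1-\delta)t)+C(\delta t)^{-r},\qquad t>0 .
\]
Multiply by $t^r$. The finite number $H_b:=\sup_{t\le b}t^rD(t)$ then satisfies
$H_b\le\rho H_b+C\delta^{-r}$, so it is bounded uniformly in $b$. Together with
$D\le2$ this yields
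\begin{equation}\label{Dbound}
D(t)\le C(1+t)^{-r}.
\end{equation}

\medskip

\noindent{\bf D. The stationary measure and the rate.}
By (\ref{Dbound}) the family $(\nu_t)$ is Cauchy in total variation. So it
converges to a probability measure $\mu$, and $\|\nu_t-\mu\|_{TV}\le D(t)$.
Letting $t\to\infty$ in $\mu^{\nu_t}_s=\nu_{t+s}$ shows that $\mu$ is
stationary. Now apply (\ref{key}) with $u=t/2$ and with $\alpha$ the unit mass
at $X=(n,x)$:
\[
\|\mu^{n,x}_t-\mu\|_{TV}\le D(t/2)+2P_X(\eta>t/2)+D(t).
\]
By (\ref{Dbound}) and by (\ref{tail}) with the exponent $r$, this gives
(\ref{est}). Finally, if $\mu'$ is any stationary distribution and $B$ is a
Borel set, then $\mu'(B)=\int P_X(X_t\in B)\,\mu'(dX)\to\mu(B)$ by bounded
convergence. So $\mu'=\mu$, and Theorem~\ref{thm2} is proved. \hfill$\square$

\end{document}
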